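# Distributionally Robust Max Flow via Kirchhoff's Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Ma, Orlin and Simchi-Levi express the least expected max flow, over all couplings of given arc capacity distributions, as the value of a flow problem with convex penalties. This note gives a short proof that uses no strong duality theorem, not even max-flow min-cut. Each arc is treated as a one-way conductor whose current is a smoothed quantile function of its capacity, evaluated at the voltage drop. At a minimum of the energy the currents form a flow, and one compactness argument removes the smoothing. The limiting potentials give a worst-case coupling, made of cyclic shifts of a single uniform variable. The proof covers every finite network and arbitrary marginals on $[0,\infty)$, with no moment assumptions. For unbounded marginals, the value of the flow problem is a supremum, which may be unattained or infinite.

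## 1 Max Flow with Given Capacity Marginals

Let $G=(N,A)$ be a finite directed graph with source $s$ and sink $t\neq s$. A *flow* of value $v=v(x)$ is a vector $x\in[0,\infty)^A$ whose net outflow

$$b_i(x):=\sum_{j:(i,j)\in A}x_{ij}-\sum_{j:(j,i)\in A}x_{ji}$$

equals $v$ at $s$, $-v$ at $t$, and $0$ at every other node. For capacities $u\in[0,\infty)^A$, put

$$Z(u):=\max\{v(x): x\text{ is a flow},\ x\le u\}.\tag{MaxFlow-1}$$

Each arc has a prescribed Borel probability distribution $\mu_{ij}$ on $[0,\infty)$. Let $\Gamma$ be the set of *couplings*, that is, joint distributions of a capacity vector $\tilde u$ with these marginals. The quantity to be determined is

$$V_*:=\inf_{\theta\in\Gamma}\ \mathbb E_{\tilde u\sim\theta}[Z(\tilde u)].\tag{*}$$

Write $z^+=\max\{z,0\}$. The following is the main theorem of Chen, Ma, Orlin and Simchi-Levi (2020), with the question of attainment made explicit.

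**Theorem 1.1.** *For arbitrary marginals on $[0,\infty)$, the value $V_*\in[0,\infty]$ equals*

$$V:=\sup\Big\{v(x)-\sum_{(i,j)\in A}\int (w_{ij}-z)^+\,d\mu_{ij}(z)\ :\ x\text{ is a flow},\ x\le w\Big\}.\tag{MaxFlow-2}$$

*The infimum defining $V_*$ is always attained. The supremum is attained if all marginals have bounded support.*

The penalties are nondecreasing in $w$, so we may take $w=x$. Thus $V$ is the supremum over flows of

$$f(x):=v(x)-\sum_{(i,j)\in A}\int (x_{ij}-z)^+\,d\mu_{ij}(z).$$

A maximum need not exist in general. A single arc with standard exponential capacity has $f(x)=1-e^{-x}$.

Sharp bounds of this type go back to Meilijson and Nadas (1979), and Weiss (1986) developed them for network flows. Klein Haneveld (1986) treats the analogous problem for project networks by duality. Chen, Ma, Natarajan, Simchi-Levi and Yan (2022) prove a general primal-dual formula for arbitrary marginals using optimal transport, and the manuscript of Chen, Ma, Orlin and Simchi-Levi builds on that work. To find the coupling for finite supports, it forms a Lagrangian over distributions on cuts, splits arcs into parallel copies, takes a linear programming dual, and matches the two duals. The published version gives a combinatorial proof for finite supports through min-cost flow.

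The proof below replaces the duality steps by setting a derivative to zero. It also replaces the sampling of capacities conditionally on a random cut by a one-line formula. Apart from elementary analysis, it uses two basic facts (see Ahuja, Magnanti and Orlin (1993)):

- The value of a feasible flow is at most the capacity of any $s$-$t$ cut.
- A flow of value $v>0$ is a nonnegative combination of directed cycles and simple $s$-$t$ paths, with total path weight $v$.

The ingredients have earlier sources. For finite supports, the energy $\Phi$ below is the "LP Dual Objective" of Chen, Ma, Orlin and Simchi-Levi, and the threshold cuts are their nested cuts. Integrated quantile functions appear in Natarajan, Song and Teo (2009). Shifting one uniform variable modulo 1 is a device of Lai and Robbins (1976). Obtaining Kirchhoff's law by energy minimization is classical for nonlinear networks (Duffin (1947), Millar (1951), Rockafellar (1984)). The contribution here is to combine these into a direct proof for all marginals.

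## 2 Building the Worst-Case Coupling from Node Potentials

Define the quantile functions on the whole real line by

$$Q_{ij}(p):=\inf\{z\ge0:\mu_{ij}([0,z])\ge p\},\qquad \inf\emptyset:=\infty .$$

Each $Q_{ij}$ is nondecreasing, is zero for $p\le0$, and is finite for $p<1$. If $U$ is uniform on $(0,1)$, then $Q_{ij}(U)$ has distribution $\mu_{ij}$. Define the set of *potentials* and their *energy* by

$$\Pi:=\{\pi\in[0,1]^N:\pi_s=1,\ \pi_t=0\},\qquad \Phi(\pi):=\sum_{(i,j)\in A}\int_0^{\pi_i-\pi_j}Q_{ij}(r)\,dr\in[0,\infty].$$

Arcs with $\pi_i\le\pi_j$ contribute zero. We show that $V\le V_*\le\Phi(\pi)$ for every $\pi\in\Pi$, and then find a potential with $\Phi(\pi)\le V$.

### 2.1 A Lower and an Upper Bound

**Flows give lower bounds.** For every flow $x$ and every capacity vector $u$,

$$Z(u)\ \ge\ v(x)-\sum_{(i,j)\in A}(x_{ij}-u_{ij})^+.\tag{1}$$

This is trivial if $v(x)\le0$. Otherwise, decompose $x$ and discard the cycles. Visit the arcs in turn. Whenever an arc is overloaded, reduce the weights of the paths through it until its load equals its capacity. Loads never increase, so the value lost at $(i,j)$ is at most $(x_{ij}-u_{ij})^+$, and the final flow is feasible. This proves (1).

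Applying (1) to a maximum flow for other capacities shows that $Z$ is Lipschitz, hence measurable. Taking expectations in (1) under any coupling gives $\mathbb E[Z(\tilde u)]\ge f(x)$. Therefore $V\le V_*$.

**Potentials give upper bounds.** Given $\pi\in\Pi$, draw one variable $U$ uniformly from $(0,1)$ and set

$$\tilde u^\pi_{ij}:=Q_{ij}\big((U-\pi_j)\bmod 1\big).\tag{Coupling}$$

A cyclic shift of $U$ is uniform, so these capacities have the prescribed marginals.

The set $\{i:\pi_i>U\}$ contains $s$ but not $t$. An arc $(i,j)$ leaves it exactly when $\pi_j\le U<\pi_i$, and in that case its capacity is $Q_{ij}(U-\pi_j)$. Bounding the max flow by the capacity of this cut gives

$$V_*\ \le\ \mathbb E[Z(\tilde u^\pi)]\ \le\ \sum_{(i,j)\in A}\mathbb E\big[Q_{ij}(U-\pi_j)\,\mathbf 1_{\{\pi_j\le U<\pi_i\}}\big]\ =\ \Phi(\pi).\tag{2}$$

### 2.2 An Electrical Network Formulation

Suppose that arc $(i,j)$ carries current $q_{ij}(p)$ when the voltage drop across it is $p$.

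**Lemma 2.1.** *For each arc, let $q_{ij}:\mathbb R\to[0,\infty)$ be continuous and nondecreasing, with $q_{ij}\le Q_{ij}$. Let $\pi$ minimize the continuous function*

$$\Phi_q(\pi):=\sum_{(i,j)\in A}\int_0^{\pi_i-\pi_j}q_{ij}(r)\,dr$$

*over the compact set $\Pi$. Then $x_{ij}:=q_{ij}(\pi_i-\pi_j)$ is a flow, and $f(x)\ge\Phi_q(\pi)$.*

*Proof.* The function $\Phi_q$ is continuously differentiable on $\mathbb R^N$. Since $q_{ij}$ vanishes on $(-\infty,0]$, each summand is a nondecreasing function of $(\pi_i-\pi_j)^+$. Clipping all coordinates of a vector to $[0,1]$ increases none of these positive parts. So $\pi$ minimizes $\Phi_q$ among all real vectors with $\pi_s=1$ and $\pi_t=0$, and hence

$$0=\frac{\partial\Phi_q}{\partial\pi_i}(\pi)=b_i(x)\qquad\text{for all } i\notin\{s,t\}.\tag{Kirchhoff}$$

Net outflows sum to zero, so $x$ is a flow. Its value is

$$v(x)=\sum_{i\in N}\pi_i\,b_i(x)=\sum_{(i,j)\in A}x_{ij}(\pi_i-\pi_j).\tag{3}$$

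Now fix an arc, drop its subscripts, and put $p=\pi_i-\pi_j\le1$. If $p\ge0$, then $Q\ge q$ and the monotonicity of $q$ give

$$\int(x-z)^+d\mu(z)=\int_0^1\big(q(p)-Q(r)\big)^+dr\ \le\ \int_0^1\big(q(p)-q(r)\big)^+dr=xp-\int_0^pq(r)\,dr .$$

If $p<0$, every expression in this display is zero. Summing over the arcs and using (3), the total penalty is at most $v(x)-\Phi_q(\pi)$. ∎

### 2.3 Connecting the Two Bounds: Proof of Theorem 1.1

For $n\ge1$, truncate and average the quantile functions:

$$q^n_{ij}(p):=n\int_{p-1/n}^{p}\min\{n,Q_{ij}(r)\}\,dr=\int_0^1\min\{n,Q_{ij}(p-r/n)\}\,dr .$$

The first expression shows that $q^n_{ij}$ is continuous. The second shows that it is at most $Q_{ij}$, is nondecreasing in both $p$ and $n$, and tends to the left limit $Q_{ij}(p-)$. That limit equals $Q_{ij}(p)$ for all but countably many $p$. By monotone convergence, $\Phi_n:=\Phi_{q^n}$ increases to $\Phi$ pointwise on $\Pi$.

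Lemma 2.1 supplies flows $x^n$ with $\min_\Pi\Phi_n\le f(x^n)\le V$, so

$$c:=\lim_{n\to\infty}\min_\Pi\Phi_n\ \le\ V.$$

The sets $\{\pi\in\Pi:\Phi_n(\pi)\le c\}$ are nonempty, compact and decreasing in $n$. They therefore share a point $\pi^*$, which satisfies $\Phi(\pi^*)\le c$. Combining this with Section 2.1,

$$V\ \le\ V_*\ \le\ \mathbb E[Z(\tilde u^{\pi^*})]\ \le\ \Phi(\pi^*)\ \le\ c\ \le\ V .\tag{4}$$

Thus $V_*=V$, and $\tilde u^{\pi^*}$ attains the infimum. The argument applies equally when $V=\infty$.

Finally, suppose that all marginals are supported in $[0,M]$. Then $x^n_{ij}\le Q_{ij}(1)\le M$, and $f(x^n)\to V$ because $c=V$. Since $f$ is continuous, any limit point of the flows $x^n$ attains the supremum. ∎

Inequalities (2) and (4) also identify worst-case couplings.

**Corollary 2.2.** *For arbitrary marginals on $[0,\infty)$, the energy $\Phi$ attains its minimum on $\Pi$, and this minimum is $V_*$. For every minimizer $\pi$, the distribution of $\tilde u^\pi$ is a worst-case coupling.*

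**Remark 2.3.** Suppose that $\mu_{ij}$ gives probabilities $p^1_{ij},\dots,p^{m_{ij}}_{ij}$ to the values $u^1_{ij}<\dots<u^{m_{ij}}_{ij}$. Put $u^0_{ij}=0$ and $P^k_{ij}=\sum_{\tau\le k}p^\tau_{ij}$. Integrating the step functions $Q_{ij}$ gives

$$\Phi(\pi)=\sum_{(i,j)\in A}\sum_{k=1}^{m_{ij}}(u^k_{ij}-u^{k-1}_{ij})\,(\pi_i-\pi_j-P^{k-1}_{ij})^+ .$$

Minimizing this is the polynomial-size linear program "LP Dual" of Chen, Ma, Orlin and Simchi-Levi. Corollary 2.2 therefore also recovers their result that a worst-case coupling of finitely supported marginals can be found efficiently.

As $U$ travels around the circle $\mathbb R/\mathbb Z$, the capacity $\tilde u^\pi_{ij}$ changes only at the points $\pi_j+P^k_{ij}$ with $0\le k<m_{ij}$. So, for $A\neq\emptyset$, the coupling is an explicit list of at most $\sum_{(i,j)\in A}m_{ij}$ scenarios. △

**Remark 2.4.** For deterministic capacities $u$, (4) says that the random cut $\{i:\pi^*_i>U\}$ has expected capacity $Z(u)$. Some cut then has capacity at most $Z(u)$, so the max-flow min-cut theorem is a consequence of the proof. △
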